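# A Short Proof of the Scaling Law for the Value of Individual Data Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Covert, Ji, Hashimoto and Zou (2024) showed that adding one point to a training set of size $k$ changes the performance of a convex M-estimator by an explicit term of order $k^{-1}$, or of order $k^{-3/2}$ when the metric is stationary at the population optimum. Their proof relies on an asymptotic normality theorem and a leave-one-out inequality. We give a short proof that needs neither: we guess the location of each minimizer and check that the gradient there is small. Its only probabilistic tools are the law of large numbers and Chebyshev's inequality. We also show that a second moment, which the original proof uses but the printed statement omits, cannot be dropped, and we give the remainder that holds without it.

## 1 Introduction

A standard measure of the value of a training example $z$ is its *marginal contribution* $\Delta(z,\mathcal D)$, the drop in error when $z$ joins a dataset $\mathcal D$ (Ghorbani and Zou, 2019). Covert et al. (2024) observed that its average decays like a power of $k=|\mathcal D|$. They supported this with an expansion for linear regression and with their main theorem, an expansion for smooth convex M-estimators.

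The proof of that theorem imports two substantial results. One is asymptotic normality (van der Vaart, 1998, Theorem 5.21), which rests on empirical process theory. The other is a leave-one-out inequality (Kuchibhotla, 2018, Corollary 7.1), which rests on a fixed-point argument. The proof then estimates each term of the inequality, replaces an inverse sample Hessian by its limit, and applies the delta method.

Our approach starts from the answer. The theorem predicts that $z$ moves the estimator by about $-v/k$, for an explicit *deterministic* vector $v$. We move the estimator by exactly this amount and compute the gradient of the new objective. Its two leading terms cancel up to the fluctuation of a sample mean, and convexity places the new minimizer nearby.

**Our contributions.** We (1) prove the M-estimator theorem from one elementary lemma, under weaker hypotheses, (2) clarify the moment condition that its rates require, and (3) shorten the proof of the linear regression theorem.

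**Related work.** The tools we use are classical. Bounding the distance to a minimizer by a gradient is a textbook consequence of strong convexity (Boyd and Vandenberghe, 2004, §9.1.2), and Hjort and Pollard (1993) use convexity to localize M-estimators. Koh et al. (2019) apply the gradient bound at a Newton step to estimate the effect of removing data. The closest work to ours is Rubinstein and Hopkins (2025), who do so under local strong convexity; our Lemma 2.3 is a version of the same principle. The difference is the point at which we apply it. A Newton step contains a random inverse Hessian, which must then be compared with its population limit to reach the present theorem. Our test point makes that stage unnecessary.

Another line of work subtracts the first-order conditions of the two fits (Stone, 1977; Giordano et al., 2019). This requires control of the Hessian between the two estimators, so one must first locate both or assume nondegeneracy throughout the parameter space. We expand only along a known segment of length $\|v\|/k$. Up to sign, $v$ is the influence function of Hampel (1974). Liu et al. (2026) obtain a related population limit for Data Shapley values under ridge-penalized training.

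## 2 Scaling laws for marginal contributions

Let $\mathcal D=\{z_i\}_{i=1}^k$ be an i.i.d. sample from a distribution $\mathcal Q$, and let $z=(x,y)$ be a fixed point. For a loss $\ell$ and a metric $\mathcal L$ on $\mathbb R^d$, define

$$
\hat\theta_{\mathcal D}=\arg\min_\theta\sum_{w\in\mathcal D}\ell(\theta;w),
\qquad
\Delta(z,\mathcal D)=\mathcal L(\hat\theta_{\mathcal D})-\mathcal L(\hat\theta_{\mathcal D\cup\{z\}}).
$$

Norms are Euclidean or operator norms, and limits are taken as $k\to\infty$ with $d$ fixed. For a possibly random $a_k$, the symbol $O_P(a_k)$ denotes $a_k$ times a sequence bounded in probability.

The first result concerns least squares. Suppose $y_i=x_i^\top\theta^*+\epsilon_i$, with independent $x_i\sim\mathcal N(0,\Sigma)$ and $\epsilon_i\sim\mathcal N(0,\sigma^2)$, where $\Sigma\succ0$. The metric is the population squared error $\mathcal L(\theta)=\sigma^2+(\theta-\theta^*)^\top\Sigma(\theta-\theta^*)$.

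**Theorem 2.1** (Covert et al., 2024, Theorem A.1). *With $\epsilon=y-x^\top\theta^*$,*

$$
\mathbb E[\Delta(z,\mathcal D)\mid x_1,\dots,x_k]=\frac{2\sigma^2-\epsilon^2}{k^2}\,x^\top\Sigma^{-1}x+o_P(k^{-2}).
$$

For a general loss, let $Z\sim\mathcal Q$, let $\theta^*$ minimize $\mathbb E\,\ell(\theta;Z)$, and put

$$
V=\mathbb E\,\nabla^2\ell(\theta^*;Z),\qquad v=V^{-1}\nabla\ell(\theta^*;z).
$$

**Theorem 2.2** (Informal; Covert et al., 2024, Theorems A.2 and A.7). *For a sufficiently regular convex loss and a smooth metric,*

1. $\Delta(z,\mathcal D)=k^{-1}\nabla\mathcal L(\theta^*)^\top v+O_P(k^{-3/2})$;
2. *if $\nabla\mathcal L(\theta^*)=0$, then $\sqrt k\,\nabla\mathcal L(\hat\theta_{\mathcal D})=O_P(1)$ and*
$$
\Delta(z,\mathcal D)=k^{-3/2}\big(\sqrt k\,\nabla\mathcal L(\hat\theta_{\mathcal D})\big)^\top v+O_P(k^{-2}).
$$

Section 2.2 contains the formal statement and its complete proof. Section 3 checks that the formal statement covers the original one.

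### 2.1 Proof of Theorem 2.1

*Proof.* For $k\ge d$, the matrix $S=\sum_i x_ix_i^\top$ is almost surely invertible. Given the $x_i$, the error $e=\hat\theta_{\mathcal D}-\theta^*$ has mean zero and covariance $\sigma^2S^{-1}$. Subtracting the two sets of normal equations gives the classical update (Plackett, 1950)

$$
\hat\theta_{\mathcal D\cup\{z\}}-\hat\theta_{\mathcal D}=(\epsilon-x^\top e)\,u,\qquad u=(S+xx^\top)^{-1}x.
$$

Hence $\Delta=-2(\epsilon-x^\top e)\,u^\top\Sigma e-(\epsilon-x^\top e)^2\,u^\top\Sigma u$, which has conditional mean

$$
2\sigma^2\,u^\top\Sigma S^{-1}x-(\epsilon^2+\sigma^2x^\top S^{-1}x)\,u^\top\Sigma u.
$$

Since $S/k\to\Sigma$ in probability, both $ku$ and $kS^{-1}x$ tend to $\Sigma^{-1}x$. Multiplying the last display by $k^2$ gives the claim. ∎

### 2.2 Proof of Theorem 2.2

Our one lemma says that a point with a small gradient is close to the minimizer.

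**Lemma 2.3.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and twice differentiable, with $\nabla^2f\succeq\mu I\succ0$ on the closed ball $B(g,r)$. If $\|\nabla f(g)\|<\mu r/2$, then $f$ has a unique minimizer, and it lies within $2\|\nabla f(g)\|/\mu$ of $g$.*

*Proof.* For $\|h\|\le r$, Taylor's theorem gives

$$
f(g+h)-f(g)\ \ge\ \|h\|\Big(\frac\mu2\|h\|-\|\nabla f(g)\|\Big).
$$

The right side is positive when $\|h\|=r$, so the minimum over the ball is attained at an interior point. By convexity this point is a global minimizer, and it is the only one because the Hessian there is positive definite. At this point the left side is at most zero, which gives the bound. ∎

We work under two assumptions.

**Assumption 2.4.** The loss $\ell(\cdot\,;w)$ is convex and twice differentiable for every $w$. The gradient $\nabla\ell(\theta^*;Z)$ has mean zero and a finite second moment. The Hessian $\nabla^2\ell(\theta^*;Z)$ is integrable, with mean $V\succ0$. For some integrable $K(Z)\ge0$,

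$$
\|\nabla^2\ell(\theta;Z)-\nabla^2\ell(\theta^*;Z)\|\le K(Z)\,\|\theta-\theta^*\|\qquad\text{for all }\theta\in B(\theta^*,1).
$$

**Assumption 2.5.** The metric $\mathcal L$ has a Lipschitz gradient in a neighborhood of $\theta^*$.

To state the remainders, let

$$
H_k=\frac1k\sum_{i=1}^k\nabla^2\ell(\theta^*;z_i),\qquad \rho_k=k^{-1/2}+\|(H_k-V)v\|.
$$

**Theorem 2.6** (Formal version of Theorem 2.2). *Under Assumptions 2.4 and 2.5, both estimators exist and are unique with probability tending to one, and*

1. $\Delta(z,\mathcal D)=k^{-1}\nabla\mathcal L(\theta^*)^\top v+O_P(\rho_k\,k^{-1})$;
2. *if $\nabla\mathcal L(\theta^*)=0$, then $\sqrt k\,\nabla\mathcal L(\hat\theta_{\mathcal D})=O_P(1)$ and*
$$
\Delta(z,\mathcal D)=k^{-3/2}\big(\sqrt k\,\nabla\mathcal L(\hat\theta_{\mathcal D})\big)^\top v+O_P(\rho_k\,k^{-3/2}).
$$

*Here $\rho_k=o_P(1)$ always. If $\mathbb E\|\nabla^2\ell(\theta^*;Z)v\|^2<\infty$, then $\rho_k=O_P(k^{-1/2})$, so the two remainders are $O_P(k^{-3/2})$ and $O_P(k^{-2})$.*

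*Proof.* The claims about $\rho_k$ follow from the law of large numbers and Chebyshev's inequality. The two estimators minimize

$$
F=\frac1k\sum_{i=1}^k\ell(\cdot\,;z_i)\qquad\text{and}\qquad G=F+\frac1k\,\ell(\cdot\,;z).
$$

Let $\mu=\lambda_{\min}(V)/3$ and $\kappa=1+\mathbb EK(Z)$. By the law of large numbers, with probability tending to one we have $H_k\succeq2\mu I$ and

$$
\|\nabla^2F(\theta)-H_k\|\le\kappa\|\theta-\theta^*\|\qquad\text{on }B(\theta^*,1).\tag{1}
$$

On that event, $\nabla^2G\succeq\nabla^2F\succeq\mu I$ on $B(\theta^*,2r)$, where $2r=\min(1,\mu/\kappa)$. Lemma 2.3 therefore gives the following rule, for $f\in\{F,G\}$ and any random guess $g$:

> If $g\to\theta^*$ and $\nabla f(g)\to0$ in probability, then $f$ has a unique minimizer with probability tending to one, and it equals $g+O_P(\|\nabla f(g)\|)$.

*For $F$, guess $\theta^*$.* Chebyshev's inequality gives $\nabla F(\theta^*)=O_P(k^{-1/2})$, so

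$$
\hat\theta_{\mathcal D}=\theta^*+O_P(k^{-1/2}).\tag{2}
$$

*For $G$, guess $g=\hat\theta_{\mathcal D}-v/k$.* By (1) and (2), $\nabla^2F=H_k+O_P(k^{-1/2})$ uniformly on the segment from $\hat\theta_{\mathcal D}$ to $g$. Since $\nabla F(\hat\theta_{\mathcal D})=0$, the mean value inequality gives

$$
k\nabla F(g)=-H_kv+O_P(k^{-1/2}).
$$

Since $\nabla\ell(\cdot\,;z)$ is differentiable at $\theta^*$ and equals $Vv$ there,

$$
\nabla\ell(g;z)=Vv+O_P(k^{-1/2}).
$$

Adding these shows that $k\nabla G(g)=O_P(\rho_k)$, so the rule yields

$$
\hat\theta_{\mathcal D}-\hat\theta_{\mathcal D\cup\{z\}}=\frac{v+O_P(\rho_k)}{k}.\tag{3}
$$

Finally, Assumption 2.5 turns (2) and (3) into

$$
\nabla\mathcal L(\hat\theta_{\mathcal D})=\nabla\mathcal L(\theta^*)+O_P(k^{-1/2}),
\qquad
\Delta(z,\mathcal D)=\nabla\mathcal L(\hat\theta_{\mathcal D})^\top\frac{v+O_P(\rho_k)}{k}+O_P(k^{-2}).
$$

Both parts follow, because $\rho_k\ge k^{-1/2}$. ∎

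**Remark 2.7.** The theorem extends to a random $z$ independent of $\mathcal D$, by conditioning on $z$ and using bounded convergence. It also covers logistic regression with unbounded features. There the Hessian is $p'(\theta^\top x)xx^\top$, where the sigmoid $p$ satisfies $|p'|,|p''|\le1$, so we may take $K=\|x\|^3$. Provided $\theta^*$ exists and $V\succ0$, a finite fourth moment of the features gives the rates of Theorem 2.2. Covert et al. verify their conditions for bounded features.

## 3 Comparison with the original hypotheses

### 3.1 Recovering the original theorem

Theorem A.7 of Covert et al. (2024) has the following hypotheses. Its moment bounds are printed as "$\le\infty$", which we read as finiteness.

- **(a)** The loss is convex and twice differentiable. Near $\theta^*$, both $\ell(\cdot\,;w)$ and $\nabla\ell(\cdot\,;w)$ are $M(w)$-Lipschitz, with $\mathbb EM(Z)<\infty$. The Hessian is integrable, and $\mathbb E\|\nabla\ell(\theta^*;Z)\|^2<\infty$.
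- **(b)** The map $\theta\mapsto\mathbb E\nabla\ell(\theta;Z)$ has a nonsingular derivative $V_{\theta^*}$ at $\theta^*$.
- **(c)** The metric is twice differentiable, with bounded gradient and Hessian.
- **(d)** Let $C(t;w)$ be the least $c\ge1$ such that $\nabla^2\ell(\theta_1;w)\preceq c\,\nabla^2\ell(\theta_2;w)$ whenever $\|\theta_1-\theta_2\|\le t$. Near $t=0$ it is differentiable, with derivative bounded by a constant $C_2$ independent of $w$.
- **(e)** The estimator is consistent and solves the score equation up to $o_P(k^{-1/2})$. In addition, certain sample quantities $\delta_i$ satisfy $\delta_i\ge0$ and $C(3\delta_i/2;z_j)\le4/3$ for $i\neq j$. Each $\delta_i$ is a nonnegative number divided by $1-\|(\sum_j\nabla^2\ell_j)^{-1}\nabla^2\ell_i\|$, where the Hessians are those of the $k+1$ points at $\hat\theta_{\mathcal D\cup\{z\}}$.

We do not need (e).

**Lemma 3.1.** *Conditions (a)–(d) imply Assumptions 2.4 and 2.5, with $V=V_{\theta^*}$.*

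*Proof.* Condition (c) gives Assumption 2.5. By (a), dominated convergence lets us differentiate under the expectation. Thus $\mathbb E\nabla\ell(\theta^*;Z)=0$ and $V=V_{\theta^*}$, which is positive definite by convexity and (b).

By (d), $C(t;w)\le1+C_2t\le e^{C_2t}$ for small $t$. Now let $t=\|\theta-\theta^*\|\le1$. Cutting the segment from $\theta^*$ to $\theta$ into short pieces and multiplying the bounds gives

$$
e^{-C_2t}\,\nabla^2\ell(\theta^*;w)\preceq\nabla^2\ell(\theta;w)\preceq e^{C_2t}\,\nabla^2\ell(\theta^*;w).
$$

Since $\|\nabla^2\ell(\theta^*;w)\|\le M(w)$, the two Hessians differ in norm by at most $(e^{C_2t}-1)M(w)\le(e^{C_2}-1)M(w)\,t$. So we may take $K=(e^{C_2}-1)M$. ∎

The original proof uses one condition beyond this list. It applies the central limit theorem to the Hessians $\nabla^2\ell(\theta^*;z_i)$, which requires a second moment. The theorem it quotes from van der Vaart likewise assumes $\mathbb EM(Z)^2<\infty$. Either condition implies $\mathbb E\|\nabla^2\ell(\theta^*;Z)v\|^2<\infty$, and Theorem 2.6 then gives exactly the original conclusions.

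### 3.2 Why a second moment is needed

No proof can obtain the original rates from (a)–(e) alone. The following example shows this, and it plays no part in the proofs above.

**Proposition 3.2.** *For each part of Theorem 2.2, there is a problem satisfying (a)–(e) for which the stated remainder bound fails.*

*Proof.* Take $d=1$, $\ell(\theta;x,y)=(y-\theta x)^2/2$ and $z=(1,1)$. Let $x_i\ge1$ satisfy $\mathbb P(x_i^2>t)=t^{-3/2}$ for $t\ge1$, and let $y_i=s_i/x_i$ with independent uniform signs $s_i$. Then $\theta^*=0$, $V=3$ and $v=-1/3$. With $A_k=\sum_{i\le k}x_i^2$,

$$
\hat\theta_{\mathcal D}=\frac{\sum_{i\le k}s_i}{A_k},
\qquad
\hat\theta_{\mathcal D}-\hat\theta_{\mathcal D\cup\{z\}}=\frac{\hat\theta_{\mathcal D}-1}{A_k+1}.
$$

In particular, $\sqrt k\,\hat\theta_{\mathcal D}\to\mathcal N(0,1/9)$ in distribution. Conditions (a), (b), (d) and (e) hold, with $M=x^2+1$, with $C\equiv1$, and with denominators $1-x_i^2/(A_k+1)>0$. Both metrics below satisfy (c).

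By the stable limit theorem for Pareto variables (Feller, 1971, §XVII.5), $k^{-2/3}(A_k-3k)$ converges in distribution to a nondegenerate $3/2$-stable variable $W$, which has a density. Hence

$$
R_k:=\hat\theta_{\mathcal D}-\hat\theta_{\mathcal D\cup\{z\}}-\frac vk=\frac{A_k-3k}{3kA_k}+O_P(k^{-3/2})
$$

satisfies $k^{4/3}R_k\to W/9$ in distribution.

For $\mathcal L(\theta)=\sin\theta$, the remainder in part 1 is $R_k+O_P(k^{-2})$, which is not $O_P(k^{-3/2})$. For $\mathcal L(\theta)=1-\cos\theta$, the remainder in part 2 is $R_k\sin\hat\theta_{\mathcal D}+O_P(k^{-2})$. This is not $O_P(k^{-2})$, because

$$
k^2\,|R_k\sin\hat\theta_{\mathcal D}|=k^{1/6}\,\big|k^{4/3}R_k\big|\,\big|\sqrt k\sin\hat\theta_{\mathcal D}\big|\to\infty
$$

in probability, as neither limit law has an atom at zero. ∎

## 4 Discussion

The M-estimator scaling law follows from evaluating two gradients, at $\theta^*$ and at $\hat\theta_{\mathcal D}-v/k$. The proof of Theorem 2.6 inverts no random matrix and uses no limit distribution or fixed-point theorem. Existence, uniqueness and consistency of both estimators come from the same lemma as the rates.

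The saving comes from asking only for the accuracy that the theorem needs. A Newton step predicts the new estimator more precisely than our guess does, but that precision is discarded once the sample Hessian is replaced by $V$. Like the original results, ours hold in probability and in fixed dimension. They do not determine the mean of $\Delta(z,\mathcal D)$ over datasets, which would also require control of rare samples.
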